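# Dempster's Rule, up to Rescaling, from Four Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for combining two source structures has to choose a joint probability function for their underlying frames. Suppose that this choice is associative and continuous, is unaffected by merging elements with the same meaning, and gives probability zero only where it must. It is shown that, on a finite frame with at least three elements, such a rule is Dempster's rule conjugated by a unique homeomorphism of the mass functions which preserves focal elements. Every such homeomorphism occurs. Neither of Wilson's assumptions (A) and (B) is needed.

Within this class we find the rules that satisfy (A). We also find those that are coherent, meaning that they give true conditional probabilities in models where the evidence eventually identifies the truth. In this class, any two of (A), coherence and invariance under refinement can hold together, but not all three.

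## 1 INTRODUCTION

Dempster's rule treats sources of evidence as independent, and then conditions on their being consistent. Wilson [93] objected that the first step is hard to defend if the logical connections between the sources were already known when the probabilities were judged. He derived the rule instead from two assumptions, (A) and (B). He regarded (A) as strong, and asked when the assumptions are reasonable, whether other principles conflict with (A), and what might replace (B).

In this paper both assumptions are dropped. We suppose that the joint probabilities are formed associatively and continuously, that they respect the merging of equivalent elements, and that they vanish only where they must. Commutativity is not assumed, nor is any rule of conditioning.

The main result is that, on a finite frame with at least three elements, every such rule is Dempster's rule in other coordinates. Each source has a uniquely determined second probability function, and it is these functions that are multiplied and then conditioned. Thus the probabilities required by Dempster's two steps always exist, although they need not be the ones that the sources report. Wilson's questions then become questions about the change of coordinates, and we answer them for this class of rules.

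Section 2 sets out the framework; section 3 discusses earlier justifications of Dempster's rule; section 4 defines rescalings; section 5 gives the assumptions and the main theorem, which is proved in section 6; and section 7 considers which rescaling should be used.

## 2 SOURCE STRUCTURES AND COMBINATION RULES

The framework is that of [Dempster, 67] and [Wilson, 93]. The frame of interest $\Theta$ is a finite set.

### 2.1 BASIC CONCEPTS

**Definition: Mass Function**

A mass function $m$ is a probability distribution on the non-empty subsets of $\Theta$. The mass functions form a simplex $\mathcal M$. The sets of positive mass are the *focal elements* of $m$, and their union is its *core*. We call $m$ *discounted* if $m(\Theta)>0$, and *Bayesian* if its focal elements are singletons. Its commonality function is $Q_m(B)=\sum_{A\supseteq B}m(A)$, for $B\ne\emptyset$.

The mass function with the single focal element $A$ is written $\delta_A$. In subscripts and arguments, $a$ stands for $\{a\}$ and $ab$ for $\{a,b\}$.

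**Definition: Source Structure**

A source structure is a triple $S=(\Omega,P,I)$, where $P$ is a probability function on the finite set $\Omega$, and $I:\Omega\to2^\Theta$ is such that $P(\omega)=0$ whenever $I(\omega)=\emptyset$. The mass function of $S$ is the distribution of $I$ under $P$.

If $\omega$ holds then the evidence means that the truth lies in $I(\omega)$. A mass function $m$ will also be regarded as the source structure $(2^\Theta,m,\mathrm{id})$.

### 2.2 C-RULES

Source structures are *combinable* if their cores have a common element. Throughout, $S=(\Omega,P,I)$ and $T=(\Omega',P',I')$ have mass functions $m$ and $n$.

**Definition: C-rule**

A C-rule $\pi$ over $\Theta$ assigns to each combinable pair $S,T$ a probability function $\pi^{S,T}$ on $\Omega\times\Omega'$ which is zero wherever $I(\omega)\cap I'(\omega')=\emptyset$. The combination $S*T$ is the source structure with this probability function and with compatibility function $(\omega,\omega')\mapsto I(\omega)\cap I'(\omega')$.

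Wilson's C-rules take any finite number of sources. Here, larger collections are combined two at a time.

## 3 DEMPSTER'S RULE AND ITS JUSTIFICATIONS

### 3.1 THE RULE

**Definition: the Dempster C-rule**

The Dempster C-rule gives probability $KP(\omega)P'(\omega')$ to each pair with $I(\omega)\cap I'(\omega')\neq\emptyset$, where $K\ge1$ is a normalising constant.

We write $\oplus$ for the resulting operation, both on source structures and on mass functions. It satisfies $Q_{m\oplus n}=KQ_mQ_n$ [Shafer, 76].

### 3.2 DISCUSSION OF EARLIER JUSTIFICATIONS

For two sources, Wilson's assumptions are the following, together with their mirror images.

**(A)** Let $\Delta\subseteq\Omega$ with $\pi^{S,T}(\Delta\times\Omega')>0$, and let $S_\Delta$ be obtained by conditioning $P$ on $\Delta$. Then $\pi^{S_\Delta,T}$ is $\pi^{S,T}$ conditioned on $\Delta\times\Omega'$.

**(B)** If $|\Omega|=2$, $|\Omega'|=1$ and neither pair is contradictory, then combination leaves $P$ unchanged.

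Shafer's random codes [Shafer, 81] describe a situation in which the probabilities exist before the compatibility functions do, and his betting argument [Shafer, 11] rests on judgements of irrelevance. Other derivations put part of the arithmetic among the axioms. Dubois and Prade [86] take the mass of a pair of focal elements to be a fixed function of their two masses. Smets [90] assumes Dempster's rule of conditioning. Klawonn and Smets [92] consider linear updates which commute with that conditioning. Pichon and Denœux [10] work within a family of rules defined through weights of evidence. See also [Klawonn and Schwecke, 92].

The results closest in form to ours concern a single degree of belief. They show that a suitable associative operation becomes addition after a change of scale [Cox, 46; Aczél, 66; Hájek, 85; Cheng and Kashyap, 89], and they rely on the order of the real line. Mass functions form a space of dimension $2^{|\Theta|}-2$, where associativity and continuity allow much more. For example, the cautious rule [Denœux, 08] has both properties on the discounted mass functions. It is idempotent, so no change of coordinates turns it into Dempster's rule. Our argument makes essential use of the joint probabilities which a C-rule provides.

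## 4 RESCALING

**Definition: Rescaling**

A rescaling is a homeomorphism $f:\mathcal M\to\mathcal M$ such that $f(m)$ always has the same focal elements as $m$.

The value $f(m)(A)$ may depend on the whole of $m$.

**Definition: Rescaling of a Source Structure**

$S^f$ is $(\Omega,P^f,I)$, where $P^f(\omega)=0$ if $P(\omega)=0$, and otherwise
$$P^f(\omega)=P(\omega)\,\frac{f(m)(I(\omega))}{m(I(\omega))}.$$

Thus $S^f$ has mass function $f(m)$, and elements with the same meaning keep their relative probabilities. Rescaling $S^f$ by $f^{-1}$ gives back $S$.

## 5 ASSUMPTIONS ON C-RULES

**Assumption: Positivity**

$\pi^{S,T}(\omega,\omega')=0$ if and only if $P(\omega)=0$, or $P'(\omega')=0$, or $I(\omega)\cap I'(\omega')=\emptyset$.

The 'if' part consists of Wilson's two constraints. The 'only if' part says that the rule excludes nothing on its own authority. It follows that the focal elements of $S*T$ are the non-empty intersections of focal elements of $S$ and $T$, and that its core is the intersection of their cores.

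**Assumption: Merging**

Say that a map $g:\Omega\to\bar\Omega$, not necessarily onto, *merges* $S$ into $\bar S=(\bar\Omega,\bar P,\bar I)$ if $\bar I\circ g=I$ and $g$ carries $P$ to $\bar P$. If $g$ merges $S$ into $\bar S$ and $g'$ merges $T$ into $\bar T$, then $g\times g'$ carries $\pi^{S,T}$ to $\pi^{\bar S,\bar T}$.

For example, it should not matter whether 'the witness is unreliable' is one element of $\Omega$ or is divided into several elements with the same meaning.

**Assumption: Associativity**

If $S,T,U$ are combinable, then $(S*T)*U$ and $S*(T*U)$ give the same probability to each triple.

This concerns the joint probabilities, so it asks for more than equality of the two belief functions.

**Assumption: Continuity**

For fixed $\Omega,I,\Omega',I'$, the function $(P,P')\mapsto\pi^{S,T}$ is continuous on the combinable pairs.

A C-rule satisfying these four assumptions will be called *admissible*.

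**Definition: the Masses Given the Truth**

For $\theta$ in the core of $m$, let $k_\theta(m)(A)=\pi^{m,\delta_\theta}(A,\theta)$.

This is the probability that the source meant $A$, once $\theta$ is known to be true.

**Theorem 1**

*Let $|\Theta|\ge3$. A C-rule over $\Theta$ is admissible if and only if there is a rescaling $f$ such that*
$$(S*T)^f=S^f\oplus T^f$$
*for all combinable $S,T$. Every rescaling defines such a rule. The rule determines $f$ uniquely, and for $\theta$ in the core of $m$,*
$$k_\theta(m)(A)=\frac{f(m)(A)}{Q_{f(m)}(\theta)}\qquad(\theta\in A).\tag{1}$$

In particular, every admissible rule on such a frame is commutative. Equation (1) says what the rescaled masses mean. The ratio $f(m)(A):f(m)(B)$ gives the odds between the two meanings after learning a truth which is compatible with both.

## 6 PROOF OF THEOREM 1

Four standard facts are used.

**(F1)** Brouwer's fixed point theorem, and its consequence that a continuous map of a simplex which sends every face into itself is onto.

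**(F2)** Invariance of domain: a continuous injection from an open subset of $\mathbb R^j$ to $\mathbb R^j$ is an open map. In particular, no non-empty open subset of $\mathbb R^3$ injects continuously into $\mathbb R^2$.

**(F3)** A local homeomorphism $\mathbb R^j\to\mathbb R^j$ under which compact sets have compact preimages is a covering map, and hence a homeomorphism.

**(F4)** If an open real interval is a group under a continuous operation, then some homeomorphism onto $\mathbb R$ carries the operation to addition [Aczél, 66].

### 6.1 SUFFICIENCY AND UNIQUENESS

Given a rescaling $f$, define $S*T=(S^f\oplus T^f)^{f^{-1}}$. The map $S\mapsto S^f$ preserves zero and non-zero probabilities, and commutes with merging. It is continuous in $P$: this is clear where $m(I(\omega))>0$, and elsewhere it follows from $P^f(\omega)\le f(m)(I(\omega))$. The same holds for $f^{-1}$. Dempster's rule is admissible, and so therefore is $*$.

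The structure $m*\delta_\theta$ has only one focal element, so rescaling does not alter it. Hence it equals $f(m)\oplus\delta_\theta$, which gives (1). For discounted $m$, equation (1) determines every ratio $f(m)(A)/f(m)(\Theta)$. Discounted mass functions are dense, so $f$ is unique.

For the converse, let $\pi$ be admissible. We construct $f$ on the discounted mass functions, which are also the starting point of Wilson's proof. We then extend it to $\mathcal M$, and finally show that it is injective.

### 6.2 CONSTRUCTING THE MAP

**Lemma 1**

*If $A=I(\omega)$ and $B=I'(\omega')$ are focal, then*
$$\pi^{S,T}(\omega,\omega')=\frac{P(\omega)}{m(A)}\,\frac{P'(\omega')}{n(B)}\,\pi^{m,n}(A,B).$$

**Proof.** Fix $m$, $A$, $T$ and $\omega'$. Let $S$ have mass function $m$, and let $\Gamma\subseteq I^{-1}(A)$ have probability $t$. We can merge $S$ into a structure with one element for each subset of $\Theta$, and one further element for $\Gamma$. So $\pi^{S,T}(\Gamma\times\{\omega'\})$ is a function $G(t)$ of $t$ alone.

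Taking two disjoint sets $\Gamma$ gives $G(t+t')=G(t)+G(t')$ for $t+t'\le m(A)$. As $G\ge0$, it is linear. Hence $\pi^{S,T}(\omega,\omega')=(P(\omega)/m(A))\,\pi^{m,T}(A,\omega')$. Now repeat the argument for $T$. ∎

When $I$ and $I'$ are constant, this is the known characterisation of product measures by naturality; see [Bloch and Fritz, 26].

By Lemma 1, the mass function of $S*T$ depends only on $m$ and $n$. We write it as $mn$. This product is continuous and associative where defined. Also, $k_\theta(m)$ is a mass function, continuous in $m$, whose focal elements are those of $m$ which contain $\theta$.

**Lemma 2**

*(i) If $A$ and $B$ are focal for $m$ and $n$ respectively, and $\theta\in C=A\cap B$, then*
$$\pi^{m,n}(A,B)=(mn)(C)\,\frac{k_\theta(m)(A)\,k_\theta(n)(B)}{k_\theta(mn)(C)}.$$

*(ii) If $\theta$ is in both cores, then $k_\theta(mn)=k_\theta(m)\oplus k_\theta(n)$.*

*(iii) If $A,A'$ are focal for $m$, then $k_\theta(m)(A)/k_\theta(m)(A')$ is the same for all $\theta\in A\cap A'$.*

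**Proof.** Use Lemma 1 to compute the probability of the triple $(A,B,\{\theta\})$. In $(m*n)*\delta_\theta$ it is
$$\frac{\pi^{m,n}(A,B)}{(mn)(C)}\,k_\theta(mn)(C).$$
In $m*(n*\delta_\theta)$ it is $k_\theta(m)(A)\,k_\theta(n)(B)$, because $n*\delta_\theta$ has mass function $\delta_\theta$. This proves (i). Summing over the pairs with intersection $C$ gives (ii).

For (iii), let $B=A\cap A'$ and $n=\delta_B$. By (i), the ratio equals $\pi^{m,n}(A,B)/\pi^{m,n}(A',B)$, which does not involve $\theta$. ∎

For discounted $m$, define the mass function $f(m)$ by
$$\frac{f(m)(A)}{f(m)(\Theta)}=\frac{k_\theta(m)(A)}{k_\theta(m)(\Theta)}\qquad(\theta\in A).$$
By Lemma 2(iii) the choice of $\theta$ is immaterial. On the discounted mass functions, $f$ is continuous, preserves focal elements and satisfies (1). It also satisfies
$$f(mn)=f(m)\oplus f(n),\tag{2}$$
since by Lemma 2(ii), with $\theta\in C$, both sides give the same ratio between the masses of $C$ and $\Theta$. We write $q_m$ for $Q_{f(m)}$.

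**Lemma 3**

*(i) If the core of $m$ is contained in $C$, then $m\delta_C=m$.*

*(ii) Let $\emptyset\ne A\ne\Theta$. For each $t\ge0$ there is a unique discounted $s_A(t)$, with focal elements among $A$ and $\Theta$, such that $f(s_A(t))(\Theta)=e^{-t}$. It is continuous in $t$, with $s_A(0)=\delta_\Theta$ and $s_A(t)\to\delta_A$ as $t\to\infty$.*

**Proof.** (i) The mass functions with core contained in $C$ form a simplex. On it the map $m\mapsto m\delta_C$ is continuous and preserves focal elements, so it is onto by (F1). It is idempotent, as $\delta_C\delta_C=\delta_C$. Hence it is the identity.

(ii) Let $m_x=x\delta_A+(1-x)\delta_\Theta$, fix $\theta\in A$, and put $\chi(x)=k_\theta(m_x)(\Theta)$. This function is continuous on $[0,1]$, with $\chi(0)=1$, $\chi(1)=0$ and $0<\chi<1$ in between.

Let $x<y<1$. As $z$ goes from 0 to 1, the product $m_xm_z$ goes from $m_x$ to $m_1$. So it equals $m_y$ for some $z>0$. Lemma 2(ii) gives $\chi(y)=\chi(x)\chi(z)<\chi(x)$. Thus $\chi$ is a decreasing homeomorphism of $[0,1]$, and $\chi(x)=f(m_x)(\Theta)$ for $x<1$. ∎

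Let $z=(z_A)$ be a vector of non-negative numbers, indexed by the non-empty proper subsets of $\Theta$. Let $s(z)$ be the product of the $s_A(z_A)$ in some fixed order. Then $s$ is continuous, $s(z)$ is discounted and $s(0)=\delta_\Theta$. If every $z_A$ is positive then every non-empty set is focal for $s(z)$. By (2),
$$\log\frac{q_{s(z)}(B)}{q_{s(z)}(\Theta)}=x_B(z),\qquad\text{where }\ x_B(z)=\sum_{B\subseteq A\ne\Theta}z_A.\tag{3}$$
The linear forms $x_B$, for $\emptyset\neq B\ne\Theta$, form a triangular system and so are linearly independent.

### 6.3 EXTENDING THE MAP

If $m$ is not discounted, the $k_\theta(m)$ need not tell us how to compare disjoint focal elements. The missing comparisons come from the way in which $m$ acts on Bayesian mass functions.

**Lemma 4**

*Let $a\ne b$ be elements of $\Theta$. There are constants $\alpha,\beta>0$ and a continuous function $\lambda_{ab}$ into $[-\infty,\infty]$, defined on the mass functions whose core meets $\{a,b\}$, such that:*

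*(i) $\lambda_{ab}(m)=-\infty$ exactly when $a$ is outside the core, and $\lambda_{ab}(m)=\infty$ exactly when $b$ is;*

*(ii) $\lambda_{ab}(mn)=\lambda_{ab}(m)+\lambda_{ab}(n)$ if both cores contain $a$ and $b$;*

*(iii) for discounted $m$,*
$$\lambda_{ab}(m)=\alpha\log\frac{q_m(a)}{q_m(ab)}-\beta\log\frac{q_m(b)}{q_m(ab)}.$$

**Proof.** Let $E$ be the open segment between $\delta_a$ and $\delta_b$, which is closed under products. Multiplication on either side by $p\in E$ maps the closed segment continuously to itself and fixes its ends. So $pE=Ep=E$, and the semigroup $E$ is a group. Let $e$ be its identity.

By (F4) there is a homeomorphism $\ell:E\to\mathbb R$ taking products to sums. Choose its sign so that it extends continuously with $\ell(\delta_a)=\infty$ and $\ell(\delta_b)=-\infty$. Put $\lambda_{ab}(m)=\ell(em)$. Then (i) follows from Positivity, and (ii) from $emn=(em)(en)$.

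For (iii), let $V$ be the open triangle of mass functions whose focal elements are exactly $\{a\}$, $\{b\}$ and $\{a,b\}$. It is closed under products. Define continuous maps $\sigma:(0,\infty)^2\to V$ and $\tau:V\to(0,\infty)^2$ by
$$\sigma(u,v)=\delta_{ab}\,s_a(u)\,s_b(v),\qquad \tau(m)=\bigl(-\log k_a(m)(ab),\,-\log k_b(m)(ab)\bigr).$$
By Lemma 2(ii), $\tau$ takes products to sums and $\tau\circ\sigma$ is the identity. The image of $\sigma$ is therefore open, by (F2). It is also closed in $V$, being the set where $\sigma(\tau(m))=m$. So $\sigma$ is onto, and is the inverse of $\tau$.

It follows that $\lambda_{ab}\circ\sigma$ is continuous and additive, and hence has the form $\alpha u-\beta v$. As $u\to\infty$ with $v$ fixed, $\sigma(u,v)\to\delta_a$, so $\alpha>0$. Similarly $\beta>0$.

Now let every non-empty set be focal for $m$. Then $\delta_{ab}m\in V$, and $\lambda_{ab}(m)=\lambda_{ab}(\delta_{ab}m)$ because $e\delta_{ab}=e$. By Lemma 2(ii) and (1), the coordinates of $\tau(\delta_{ab}m)$ are the two logarithms in (iii). This proves (iii) for such $m$, and continuity gives it for all discounted $m$. ∎

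The next lemma is the only place where a third element of $\Theta$ is needed.

**Lemma 5**

*The map $f$ extends continuously to $\mathcal M$. The extension preserves focal elements, satisfies (1), and satisfies (2) for all combinable pairs.*

**Proof.** We first show that $\alpha=\beta$ in Lemma 4. Take a third element $c$ and a Bayesian $p$ with core $\{a,b,c\}$. With $\Lambda=(\lambda_{ab},\lambda_{bc},\lambda_{ca})$ we have
$$\Lambda(p\,s(z))=\Lambda(p)+\Lambda(s(z)).$$
By (3), the components of $\Lambda(s(z))$ are linear forms in $z$. The first is
$$\alpha x_a-\beta x_b+(\beta-\alpha)x_{ab},$$
and the other two are similar, with their own positive constants.

Suppose that these three forms were independent. We could then choose three coordinates of $z$ on which they are independent, and set the others to zero. The map $z\mapsto p\,s(z)$ would inject $(0,\infty)^3$ continuously into the triangle of Bayesian mass functions on $\{a,b,c\}$, contradicting (F2).

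So some non-trivial linear combination of the three forms vanishes. Each of $x_a,x_b,x_c$ occurs in exactly two of them, so all three coefficients of the combination are non-zero. But $x_{ab}$ can occur only in the first form. Therefore $\alpha=\beta$.

Now fix $b$, and let $\mathcal O_b$ be the open set of mass functions whose core contains $b$. Put $R_{ab}=\exp(\lambda_{ab}/\alpha)$ for $a\neq b$, with $\alpha$ the constant for that pair, and put $R_{bb}=1$. On $\mathcal O_b$ the function $R_{ab}$ is finite and continuous. It extends $q_m(a)/q_m(b)$, and vanishes exactly when $a$ is outside the core.

For each non-empty $A$ choose $a\in A$, and set
$$F_A(m)=k_a(m)(A)\,R_{ab}(m),$$
with $F_A(m)=0$ if $a$ is outside the core. Since $0\le F_A\le R_{ab}$, this is continuous throughout $\mathcal O_b$. It is positive exactly when $A$ is focal, and for discounted $m$ it equals $f(m)(A)/q_m(b)$.

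Normalising the $F_A$ therefore extends $f$ continuously to $\mathcal O_b$. The sets $\mathcal O_b$ cover $\mathcal M$, and the extensions agree on overlaps by density. Equations (1) and (2) extend by continuity. ∎

### 6.4 THE MAP IS A RESCALING

**Lemma 6**

*The map $f$ is injective.*

**Proof.** Let $\mathcal F$ be a non-empty family of non-empty sets which is closed under taking non-empty subsets. Let $W$ be the set of mass functions whose family of focal elements is $\mathcal F$. This is an open simplex of dimension $j=|\mathcal F|-1$, and $m\,s(z)\in W$ whenever $m\in W$. We first show that $f$ is injective on $W$, and may assume $j\geq1$.

Let $y(m)$ be the vector $(\log q_m(B))_{B\in\mathcal F}$ modulo constant vectors. It lies in a space of dimension $j$, and is determined by $f(m)$. By (2) and (3),
$$y(m\,s(z))=y(m)+Lz,$$
where $L$ is a linear map of rank $j$. Choose $j$ coordinates of $z$ on which $L$ is invertible, and set the others to zero. For each $n\in W$, the map $z\mapsto n\,s(z)$ injects $(0,\infty)^j$ into $W$. Its image $W_n$ is open by (F2). The function $y$ is injective on $W_n$, and hence so is $f$.

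The sets $W_n$ cover $W$. To see this, take $m\in W$ and a closed ball in $W$ with centre $m$ and radius $\epsilon$. By Lemma 3(i) and uniform continuity, there is a small $z\in(0,\infty)^j$ such that $\|n\,s(z)-n\|\le\epsilon$ for all $n$ in the ball. The map
$$n\mapsto m+n-n\,s(z)$$
sends the ball into itself. At a fixed point, $n\,s(z)=m$.

Thus $f:W\to W$ is locally injective, and by (F2) it is a local homeomorphism. Compact sets have compact preimages, since $\mathcal M$ is compact and $f^{-1}(W)=W$. By (F3), $f$ is injective on $W$.

Finally, suppose $f(m)=f(m')$ for any $m,m'\in\mathcal M$. These have the same focal elements. Let $\mathcal F$ consist of all the non-empty subsets of those focal elements. If every coordinate of $z$ is positive, then $m\,s(z)$ and $m's(z)$ both lie in the corresponding $W$. They have the same image by (2), so they are equal. Letting $z\to0$ gives $m=m'$. ∎

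By (F1), $f$ is also onto. Since $\mathcal M$ is compact, $f$ is a rescaling.

It remains to compare the two combinations. Let $(\omega,\omega')$ have positive probability in $S*T$, and let $\theta\in I(\omega)\cap I'(\omega')$. By Lemma 1, Lemma 2(i) and (1), its probability in $(S*T)^f$ is
$$P^f(\omega)\,P'^f(\omega')\,\frac{q_{mn}(\theta)}{q_m(\theta)\,q_n(\theta)}.$$
By (2), the last factor is the normalising constant of $S^f\oplus T^f$. All other pairs have probability zero in both structures. This completes the proof of Theorem 1. ∎

### 6.5 TWO-ELEMENT FRAMES

The theorem fails for $\Theta=\{a,b\}$. Put $mn=m\oplus n$, and let
$$k_a(m)(\Theta)=\left(\frac{m(\Theta)}{Q_m(a)}\right)^2,\qquad k_b(m)(\Theta)=\frac{m(\Theta)}{Q_m(b)},$$
with the remaining mass on $\{a\}$ and $\{b\}$ respectively. These satisfy Lemma 2(ii), so the formulas of Lemmas 1 and 2(i) define a C-rule, which satisfies Positivity and Merging. It is continuous, because $\pi^{m,n}(A,B)\le(mn)(A\cap B)$ controls the points where a denominator vanishes in Lemma 2(i). It is associative, because the factors for the intermediate combination cancel under either grouping.

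If $m(a)=m(b)=t\,m(\Theta)$, then (1) would require $f(m)(a)/f(m)(b)=t+2$. This is unbounded as $m$ approaches the uniform Bayesian mass function, so no rescaling exists.

## 7 CHOOSING THE RESCALING

In this section all frames have at least three elements.

### 7.1 WILSON'S ASSUMPTIONS

**Theorem 2**

*The admissible C-rules satisfying (A) are exactly those with $f(m)(A)\propto m(A)/\mu(A)$, where $\mu$ is a fixed positive function on the non-empty sets, with $\mu(\Theta)=1$. For such a rule,*
$$\pi^{S,T}(\omega,\omega')\propto P(\omega)P'(\omega')\,\frac{\mu(I(\omega)\cap I'(\omega'))}{\mu(I(\omega))\,\mu(I'(\omega'))}\tag{4}$$
*on the non-contradictory pairs. It satisfies (B) if and only if $\mu\equiv1$.*

**Proof.** Any such $\mu$ defines a rescaling. Its rule is (4), which clearly satisfies (A).

Conversely, assume (A), and let $u$ give equal mass to all non-empty sets. Given a discounted $m$, write $u=\epsilon m+(1-\epsilon)m'$ with $\epsilon>0$ and $m'\in\mathcal M$. This exhibits $m$ as the mass function of $S_\Delta$, for a structure $S$ with mass function $u$. Apply (A) with $T=\delta_\theta$. By Lemma 1 and (1),
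$$k_\theta(m)(A)\propto m(A)\,f(u)(A)\qquad(\theta\in A).$$
So $f$ has the stated form, with $\mu(A)=f(u)(\Theta)/f(u)(A)$. This extends to all $m$ by continuity.

Finally, combining a source whose focal elements are $A$ and $\Theta$ with the certain evidence $A$ multiplies its odds on $A$ by $1/\mu(A)$. Hence (B) forces $\mu\equiv1$. That gives Dempster's rule, which satisfies (B). ∎

For additive $\mu$, equation (4) is the rule of Fixsen and Mahler [97], with prior probability function $\mu$.

### 7.2 COHERENCE

We now ask whether the numbers produced by a rule could be true conditional probabilities. The corresponding question for probability forecasts is studied in [Dawid et al., 95].

**Definition: Model**

A model is a sequence of random pairs $(M_i,X_i)$, $i=1,2,\dots$, with any joint distribution, such that each $M_i$ takes finitely many values in $\mathcal M$, each $X_i$ is a subset of $\Theta$, and $\bigcap_iX_i$ is almost surely a singleton.

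Here $M_i$ is the report of source $i$, and $X_i$ is what its evidence really means. The last condition says that the total evidence identifies the truth.

**Definition: Coherent**

An admissible rule is *correct* in a model if, for every finite non-empty set $H$ of sources, the distribution of $(X_i)_{i\in H}$ given $(M_i)_{i\in H}$ is the one obtained by combining those reports. For a single source this means that, given $M_i$, the set $X_i$ has distribution $M_i$. The rule is *coherent* if every combinable list $m_1,\dots,m_r$ has positive probability of being the first $r$ reports, in some model in which the rule is correct.

**Theorem 3**

*An admissible C-rule with rescaling $f$ is coherent if and only if, for each $m$, there is an additive measure $\mu_m$ on $\Theta$, positive on every element, such that*
$$m(A)=f(m)(A)\,\mu_m(A)\qquad\text{for all non-empty }A.$$

**Proof.** Put $p_m(\theta)=\mu_m(\theta)q_m(\theta)$. By (1), the condition is equivalent to
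$$m=\sum_\theta p_m(\theta)\,k_\theta(m)\tag{5}$$
for some probability function $p_m$ which is positive exactly on the core of $m$.

Let $m_1,\dots,m_r$ have product $m$, and let focal elements $A_1,\dots,A_r$ have intersection $C\neq\emptyset$. Let $\rho$ be $\prod_if(m_i)(A_i)$ divided by the sum of all such products for lists with intersection $C$. Theorem 1 and Lemma 2(ii) give, for $\theta$ in the core of $m$,
$$\pi^{m_1,\dots,m_r}(A_1,\dots,A_r)=m(C)\,\rho,\qquad\prod_ik_\theta(m_i)(A_i)=k_\theta(m)(C)\,\rho.\tag{6}$$

*Necessity.* Fix $m$, and fix $\theta_0$ in its core. Take a model, in which the rule is correct, for the list $m,\delta_{\theta_0}$, and condition throughout on $M_1=m$. Put $Z_r=X_1\cap\dots\cap X_r$, $Z=\bigcap_iX_i$ and $N_r=M_1\cdots M_r$.

Given the first $r$ reports, $Z_r$ has distribution $N_r$. Given also $Z_r=\{\theta\}$, equation (6) shows that $X_1,\dots,X_r$ are distributed as independent draws from the $k_\theta(M_i)$, conditioned on an event of probability $k_\theta(N_r)(\theta)$. Conditioning on an event of probability $c$ changes any probability by at most $1-c$. Hence, for $\theta$ in the core of $m$,
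$$\bigl|\Pr(X_1=A,\,Z_r=\{\theta\})-k_\theta(m)(A)\Pr(Z_r=\{\theta\})\bigr|\le\mathrm E\,h(N_r),$$
where $h(n)=n(\theta)\,(1-k_\theta(n)(\theta))$, and $h(n)=0$ if $\theta$ is outside the core of $n$.

The function $h$ is continuous on $\mathcal M$ and vanishes on Bayesian mass functions. The expected mass which $N_r$ gives to non-singletons is $\Pr(|Z_r|>1)$, which tends to 0. So $\mathrm E\,h(N_r)\to0$. Taking the limit and summing over $\theta$ gives
$$m=\sum_\theta\Pr(Z=\{\theta\})\,k_\theta(m),$$
with a positive coefficient at $\theta_0$. Averaging these representations over $\theta_0$ gives (5).

*Sufficiency.* Let $m_1,\dots,m_r$ be combinable. For non-empty $H\subseteq\{1,\dots,r\}$, let $p_H$ be the function in (5) for the product of the $m_i$ with $i\in H$. Let $p_\emptyset$ be uniform. For $J\subseteq\{1,\dots,r\}$ define
$$w(J,\theta)=\sum_{H\supseteq J}(-1)^{|H\setminus J|}\,\epsilon^{|H|}\,p_H(\theta).$$
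If $p_J(\theta)=0$ then every term is zero. Otherwise the term $H=J$ dominates for small $\epsilon>0$. So we may take $w\ge0$. Möbius inversion gives
$$\sum_{J\supseteq H}w(J,\theta)=\epsilon^{|H|}p_H(\theta),$$
and the case $H=\emptyset$ shows that $w$ is a probability function.

Draw $(J,\theta)$ from $w$. Let each source $i\in J$ report $m_i$, and let every other source, including those beyond $r$, report $\delta_\theta$. Then draw the $X_i$ independently from the $k_\theta(M_i)$. This is a model, and the given list has probability at least $\epsilon^r$.

Consider the reports of a finite set $H$ of sources. If one of them has the form $\delta_\theta$, it reveals $\theta$, their product is $\delta_\theta$, and the rule is correct by (6). Otherwise the reports reveal exactly that $H\subseteq J$. Then $\theta$ has conditional distribution $p_H$, and the rule is correct by (5) and (6). ∎

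Dempster's own rule is not coherent, since $\mu_m$ would have to equal 1 on every focal element. Its failure is already visible with two sources. The probability that a discounted source means $\Theta$ becomes $Km(\Theta)\ge m(\Theta)$, and this can average to $m(\Theta)$ only if conflict has probability zero. Compare the objections in [Pearl, 90] and [Walley, 91].

### 7.3 A PRINCIPLE IN CONFLICT WITH (A)

**Definition: Invariance under Refinement**

A family of C-rules, one for each frame, is invariant under refinement if, for every surjection $\gamma:\Theta'\to\Theta$, replacing all the sets $I(\omega)$ and $I'(\omega')$ by their preimages under $\gamma$ leaves $\pi^{S,T}$ unchanged.

**Theorem 4**

*(i) The coherent admissible C-rules satisfying (A) are exactly the Fixsen–Mahler rules with a positive prior.*

*(ii) A family of admissible C-rules, one for each frame with at least three elements, can have any two of the following properties, but not all three: (A), coherence, and invariance under refinement.*

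**Proof.** (i) Take $m$ for which all non-empty sets are focal. Theorem 3 then shows that the function $\mu$ of Theorem 2 is additive. Conversely, for additive $\mu$ we can take each $\mu_m$ to be a multiple of $\mu$.

(ii) Suppose that all three properties hold, so that each frame has a positive prior $\mu_\Theta$. By the last step in the proof of Theorem 2, invariance gives $\mu_{\Theta'}(\gamma^{-1}A)=\mu_\Theta(A)$. Let $|\Theta|=3$ and $|\Theta'|=4$. The preimage of a given element of $\Theta$ can be a singleton under one surjection, and a pair containing that singleton under another. The two preimages have equal prior probability, which contradicts positivity.

Dempster's rule satisfies (A) and invariance. The Fixsen–Mahler rules satisfy (A) and coherence. It remains to construct a family which is coherent and invariant.

Given $g\in\mathcal M$, draw focal elements $A_1,A_2,\dots$ independently, with
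$$\Pr(A_j=A)\propto g(A)^{\epsilon_j},\qquad\epsilon_j=2^{-j-2}.$$
Put $D_1=A_1$. For $j>1$, choose $D_j$ uniformly from the non-empty sets among $D_{j-1}\cap A_j$ and $D_{j-1}\setminus A_j$. Almost surely every focal element is eventually drawn. The sequence then stays at a set $D$ which each focal element either contains or misses. Let $\nu_g$ be the distribution of a uniformly chosen element of $D$. It is positive on the core of $g$, and $\nu_g(A)=\Pr(D\subseteq A)$ for focal $A$. Define
$$\phi(g)(A)\propto g(A)\,\nu_g(A).$$
The map $\phi$ preserves focal elements. We show that it is a rescaling.

For continuity at $g$, let $A$ be focal for $g$. For any $g'$, the number $\nu_{g'}(A)$ lies between $\Pr_{g'}(D_j\subseteq A)$ and $\Pr_{g'}(D_j\cap A\ne\emptyset)$. Both bounds are continuous in $g'$, and at $g'=g$ their difference tends to 0 as $j\to\infty$. So $\nu_{g'}(A)\to\nu_g(A)$ as $g'\to g$. If $A$ is not focal for $g$, then $g'(A)\nu_{g'}(A)\le g'(A)\to0$.

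For injectivity, suppose $\phi(g)=\phi(g')$. Let $\eta$ be the difference between the largest and smallest values of $\log(g(A)/g'(A))$ on the common focal elements. The two distributions of $A_j$ agree to within a factor $e^{\epsilon_j\eta}$. Since $\sum_j\epsilon_j=1/4$, the numbers $\nu_g(A)$ and $\nu_{g'}(A)$ agree to within a factor $e^{\eta/4}$. But $g(A)/g'(A)$ is proportional to $\nu_{g'}(A)/\nu_g(A)$. So $\eta\le\eta/2$, and $g=g'$. By (F1) and compactness, $\phi$ is a rescaling.

Take the rule with $f=\phi^{-1}$. It is coherent by Theorem 3: let $\mu_m$ be a multiple of $\nu_{f(m)}$ on the core, with any positive values elsewhere. The probabilities $\Pr(D\subseteq A)$ depend only on the masses and on which Boolean combinations of focal elements are empty. Hence $\phi$ commutes with refinement, and so does the rule. ∎

On Bayesian mass functions $\phi(g)\propto g^{9/8}$, so this last rule combines two of them exactly as Dempster's rule does.

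## 8 DISCUSSION

The results separate the form of Dempster's rule from the numbers to which it is applied. On a finite frame with at least three elements, the form follows from the four assumptions. Its independence comes from Merging and Associativity, which by Lemma 2 make the sources independent given the truth. Anyone who accepts the assumptions can therefore use Dempster's rule, provided that the masses are replaced by their rescaled values. For discounted sources, (1) shows how to elicit these.

Among admissible rules, (A) makes the rescaling a division by fixed weights, and (B) then sets the weights to 1. Coherence is an alternative to (B), and makes the weights a prior probability function. If coherence is wanted together with invariance under refinement, then (A) has to go. The rule constructed for Theorem 4 shows that this can be done, but it is not claimed to be the best such rule, and a simpler one would be of interest.

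The classification does not cover rules which give probability zero to a possible pair, rules which move mass to sets other than intersections, or infinite frames. Also, coherence as defined here allows the sources to depend on each other in any way. Requiring the model to be exchangeable may narrow the class of rescalings further.

## References

Aczél, J., 66, *Lectures on Functional Equations and Their Applications*, Academic Press.

Bloch, V., and Fritz, T., 26, Naturality characterizes product measures and relative product measures, arXiv:2609.15909.

Cheng, Y., and Kashyap, R. L., 89, A study of associative evidential reasoning, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 11.

Cox, R. T., 46, Probability, frequency and reasonable expectation, *American Journal of Physics* 14.

Dawid, A. P., DeGroot, M. H., and Mortera, J., 95, Coherent combination of experts' opinions, *Test* 4.

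Dempster, A. P., 67, Upper and lower probabilities induced by a multivalued mapping, *Annals of Mathematical Statistics* 38.

Denœux, T., 08, Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence, *Artificial Intelligence* 172.

Dubois, D., and Prade, H., 86, On the unicity of Dempster rule of combination, *International Journal of Intelligent Systems* 1.

Fixsen, D., and Mahler, R. P. S., 97, The modified Dempster-Shafer approach to classification, *IEEE Transactions on Systems, Man, and Cybernetics A* 27.

Hájek, P., 85, Combining functions for certainty degrees in consulting systems, *International Journal of Man-Machine Studies* 22.

Klawonn, F., and Schwecke, E., 92, On the axiomatic justification of Dempster's rule of combination, *International Journal of Intelligent Systems* 7.

Klawonn, F., and Smets, P., 92, The dynamic of belief in the transferable belief model and specialization-generalization matrices, *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*.

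Pearl, J., 90, Reasoning with belief functions: an analysis of compatibility, *International Journal of Approximate Reasoning* 4.

Pichon, F., and Denœux, T., 10, The unnormalized Dempster's rule of combination: a new justification from the least commitment principle and some extensions, *Journal of Automated Reasoning* 45.

Shafer, G., 76, *A Mathematical Theory of Evidence*, Princeton University Press.

Shafer, G., 81, Constructive probability, *Synthese* 48.

Shafer, G., 11, A betting interpretation for probabilities and Dempster-Shafer degrees of belief, *International Journal of Approximate Reasoning* 52.

Smets, P., 90, The combination of evidence in the transferable belief model, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 12.

Walley, P., 91, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall.

Wilson, N., 93, The assumptions behind Dempster's rule, *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 527–534; arXiv:1303.1518.
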